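# Toric code thresholds in the limit of infinitely bunched noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubb and Flammia studied the toric code under bit flips correlated across plaquettes, with marginal error rate $p$ and bunching parameter $\eta$, and argued that the threshold vanishes as $\eta\to\infty$. We show that, with perfect syndrome measurements, it does not. A matching decoder succeeds for $p\le0.3\%$ at every $\eta\ge1$. If $\eta\to\infty$ after the thermodynamic limit, the optimal threshold is confined between $0.775\%$ and $2.012\%$. We also consider the variant in which a horizontal and a vertical run of errors cannot end on the same plaquette, which has the same statistics along every row and column. For this variant we find the limiting optimal threshold exactly,
$$p_*=\frac12-\frac{\sqrt{6\sqrt{17}-10}}{8}=2.0113\ldots\%,$$
and show that matching attains it. The converse supplies the decoder with side information that turns the noise into a percolating erasure.

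---

The optimal threshold of a topological code is a critical point of a disordered spin model [1,2]. Such points are rarely known exactly. For the surface code, the familiar exceptions are the $50\%$ thresholds for erasure [3] and for pure $Y$ noise [4].

Chubb and Flammia [2] extended the spin model description to correlated noise. In their main example, a bit flip is $\eta$ times more likely if the qubit across the plaquette has flipped than if it has not. At $\eta=2$ their simulations put the threshold at $10.04(6)\%$, against $10.9\%$ for independent noise, and Ohzeki [5] has recently estimated this value by duality. They also argued that the threshold tends to zero as $\eta\to\infty$, because the noise then consists of whole logical operators.

That argument sends $\eta$ to infinity on a fixed lattice. A threshold is defined by first enlarging the lattice, and the errors then form long but finite straight runs. We ask what error rate can be tolerated when these runs are arbitrarily long.

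Standard threshold theorems do not settle this. They require any $r$ given qubits to fail together with probability at most $\epsilon^r$, for a small $\epsilon$ [6], which here forces $p=O(1/\eta)$. Straight error strings have been studied with matching decoders by Hutter and Loss [7], and by Nickerson and Brown [8], who showed the benefit of adapting the weights to the noise.

### Summary of main results

We place the noise of Ref. [2] in a family with one further parameter $\lambda\in[0,1]$, the relative probability that a horizontal and a vertical run end on the same plaquette. The original model is $\lambda=1$. Put
$$z=2\sqrt{p(1-p)},\qquad \mu(p)=\frac{2z(1+z)}{1-z},\qquad 0<p\le\tfrac12 .\tag{1}$$
For bit flips with perfect measurements we prove three statements.

1. If $\lambda=1$ and $p\le0.3\%$, a matching decoder succeeds for every $\eta\ge1$.
2. If $(1+\sqrt\lambda)\mu(p)<1$, a matching decoder succeeds for all sufficiently large $\eta$.
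3. If $\mu(p)>1$, then for all sufficiently large $\eta$ no decoder asymptotically beats a random guess.

How large $\eta$ must be depends on $p$ and $\lambda$, and limiting thresholds are meant in this pointwise sense.

The equation $\mu=1$ reads $2z^2+3z=1$, and gives $p_*$. At $\lambda=0$ statements 2 and 3 therefore meet. At $\lambda=1$ they leave the interval from $0.775\%$ to $p_*$, within which we do not locate the threshold. We know of no earlier proof of a closed-form optimal threshold below $50\%$ for the two-dimensional toric code under local bit-flip noise, even as a limit.

The quantity $\mu$ is a branching ratio built from Bhattacharyya coefficients, as in the Peierls bounds of Refs. [1,9]. Criteria of this kind are known to be sharp for certain cycle codes of large girth [10] and for planted matching [11,12]. From Ref. [12] we take the ideas of building with paths of bounded length and of controlling the weights of all their subpaths. Those converses concern recovery of the error itself, on graphs without a fixed geometry. Here the decoder needs only a homology class in two dimensions, which we hide by a reduction to erasure.

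Section I defines the noise and the decoder, and Section II proves statement 1. Section III computes $\mu$. Sections IV and V prove statements 2 and 3, with one counting argument deferred to Appendix A.

## I. Preliminaries

We draw the toric code on an $L\times L$ torus whose *sites* are the plaquette checks and whose *edges* are the qubits. An error $x$ assigns a bit to each edge. A *line* is a row or a column. A line *jumps* at a site if its two edges there carry different bits.

Let $t(s)\in\{0,1,2\}$ be the number of lines that jump at $s$. The syndrome is $t\bmod2$. A correction $\hat x$ with this syndrome succeeds if $x+\hat x$ is homologically trivial. There are four classes, so guessing succeeds with probability $1/4$.

### A. Noise model

In the model of Ref. [2] the lines carry independent two-state Markov chains. The stationary law is $\pi=(1-p,p)$ and the transition matrix is
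$$T=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad a=\frac p\xi,\quad b=\frac{1-p}\xi,\quad \xi=1+p(\eta-1),$$
so that $(1-b)/a=\eta$. We write $n=\lceil\xi\rceil$.

**Definition 1** (Bunched noise). Let $\lambda\in[0,1]$, with $\xi\ge2$ if $\lambda<1$. The distribution $P_\lambda(x)$ is proportional to the product over sites of the entry of
$$\phi_\lambda=T\otimes T-(1-\lambda)(T-I)\otimes(T-I)$$
from the bits (west, south) to the bits (east, north).

This is a factored distribution in the sense of Ref. [2]. Reading off the entries gives
$$\psi:=\frac{\phi_\lambda}{\phi_1}=\begin{cases}1+O(n^{-2})&t=0,\\ 1+O(n^{-1})&t=1,\\ \lambda&t=2.\end{cases}\tag{2}$$

The noise can be sampled as follows. Independently at each site, *refresh* both lines with probability $\lambda/\xi^2$, and each line alone with probability $1/\xi-\lambda/\xi^2$. A refreshed line draws a new bit from $\pi$ and keeps it until its next refresh. On $\mathbb Z^2$, every line is then the stationary chain $T$, whatever the value of $\lambda$.

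**Lemma 1** (Refresh construction). *Let $\xi\ge2$.*

*(a) On the torus, the refresh construction and $P_\lambda$ differ in total variation by an amount exponentially small in $L$.*

*(b) Take a set of lines in $\mathbb Z^2$ with $N$ crossings. The law of their refreshes has density at most $\lambda^k(1-1/\xi)^{-N}$ relative to $\lambda=1$, where $k$ counts the doubly refreshed crossings. The second moment of this density is $\exp O(N/n^2)$.*

*Proof.* Write $T=(1-1/\xi)I+\Pi/\xi$, where both rows of $\Pi$ equal $\pi$, and expand $\prod\phi_\lambda$. A refresh pattern that misses $j$ lines receives its probability times $2^j$. Any $j$ given lines are missed with probability at most $(1-1/\xi)^{jL}$. Hence $\mathbb E\,2^j\le(1+(1-1/\xi)^L)^{2L}$, which gives (a).

In (b) the density is a product over crossings. The factors for zero, one and two refreshes are at most $1$, $(1-1/\xi)^{-1}$ and $\lambda$. The factor at each crossing has second moment $1+O(n^{-2})$. ∎

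We compute local probabilities on $\mathbb Z^2$, and transfer to the torus only events determined by the refreshes in a bounded region. Constants $c,C>0$ depend only on $p$ and $\lambda$. Constants in $O(\cdot)$ may depend on any parameter except $n$ and $L$.

### B. The matching decoder

Define $h,J,g\ge0$ by
$$e^{-h}=\frac{1-b}{1-a},\qquad e^{-2J}=\frac{ab}{(1-a)(1-b)},\qquad e^{-g}=\lambda .$$
Then $h\le C/n$ and $e^J\le Cn$. Our decoder returns an error with the observed syndrome that minimises
$$\mathcal E(x)=h|x|+J\sum_st(s)+g\,\#\{s:t(s)=2\},$$
where $\infty\cdot0=0$. At $\lambda=1$ we have $P_1\propto e^{-\mathcal E}$, so this is maximum probability decoding.

To implement it, split each site into a row vertex, a column vertex and a centre. Each qubit joins two row vertices or two column vertices, with weight $h$. Join the centre to the other two vertices with weight $J$, increased by $g/2$ if the syndrome there is trivial. Errors correspond to edge sets whose odd vertices are exactly the centres with nontrivial syndrome. The lightest such set is found by minimum-weight matching [13].

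A *segment* is a straight run of edges. The cycle $x+\hat x$ has even degree everywhere, so a maximal horizontal segment of it ends at a site exactly when a maximal vertical one does. It therefore splits into whole lines and closed *polygons*, whose segments alternate in direction and meet at *corners*.

Let the *imbalance* $\Delta(\gamma)$ be the number of zeros minus the number of ones of $x$ on $\gamma$. Flipping one component $\gamma$ changes $\mathcal E$ by
$$\operatorname{cost}(\gamma)=h\Delta(\gamma)+(2J+g)\sum_{\text{corners }s}\bigl(1-t(s)\bigr).\tag{3}$$
These changes add. By the minimality of $\hat x$, each is at most zero. Failure thus requires a component of length at least $L$ and nonpositive cost.

Put $\sigma=\sqrt{(1-a)(1-b)}+\sqrt{ab}$, which is less than one for $p<1/2$. A whole line has $\mathbb E\,e^{-\operatorname{cost}/2}\le2\sigma^L$ under $P_1$. By Lemma 1(a), whole lines contribute an exponentially small failure probability for every $\lambda$. It remains to treat polygons.

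## II. A threshold independent of the bunching

**Theorem 1** (Uniform threshold). *Let $\lambda=1$, $\eta\ge1$ and $z<1/9$, which holds for $p\le0.3\%$. The failure probability of the matching decoder is exponentially small in $L$.*

*Proof.* For a polygon $\gamma$,
$$P_1(\operatorname{cost}(\gamma)\le0)\le\sum_x\sqrt{P_1(x)P_1(x+\gamma)} .$$
Averaging $\mathcal E(x)$ and $\mathcal E(x+\gamma)$ removes the field on $\gamma$ and cuts the chains at its corners, so the sum factorises.

A segment of length $r$ contributes $2e^{-J-hr/2}(1+e^{-J})^{r-1}$. A gap of $r'$ edges between segments on one line contributes at most $(1+e^{-h})\Lambda^{r'-1}$, where $\Lambda=1/(1-a)$ is the top eigenvalue of the symmetric transfer matrix. A line containing segments has equally many gaps, and its partition function is at least $\Lambda^L$. The sum is therefore at most the product over segments of
$$2\sqrt{ab}\,(2-a-b)\,\sigma^{r-1}.$$

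Now $\sqrt{ab}=z/2\xi$ and $1-\sigma\ge\frac12(\sqrt b-\sqrt a)^2=(1-z)/2\xi$. Summing over $r$ and the two possible directions gives at most $8z/(1-z)<1$. The sum stays below one if we insert $e^{\delta r}$ for a small $\delta>0$. A union bound over polygons of length at least $L$ then gives $O(L^2e^{-\delta L})$ at fixed $\eta$. ∎

The correlation length cancels because a segment has about $\xi$ possible lengths, while its two ends cost a factor $1/\xi$. We now compute this balance exactly for large $\xi$.

## III. The branching ratio

The *pattern* of a segment of length $r$ is the word $y=(y_0,\dots,y_{r+1})$ formed by its bits and one further bit at each end. Let $\pi(y)$ be its probability under the stationary chain, and let $\bar y$ be $y$ with $y_1,\dots,y_r$ flipped. The *type* $(\alpha,\beta)\in\{0,1\}^2$ records whether the line jumps at the two ends. Then
$$\frac{\pi(\bar y)}{\pi(y)}=e^{-w(y)},\qquad w(y)=h\Delta+J(2-2\alpha-2\beta).\tag{4}$$

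**Definition 2** (Segment weights). The *weight* of $y$ is $\sqrt{\pi(y)\pi(\bar y)}$. Let $\kappa_{\alpha\beta}(r)$ be the total weight of the patterns of length $r$ and type $(\alpha,\beta)$, and let $\kappa(r)$ be the sum over types.

**Lemma 2** (Branching ratio). *We have $\kappa_{00}=\kappa_{11}$ and $\kappa_{01}=\kappa_{10}$. As $\xi\to\infty$, uniformly in $r$,*
$$\kappa(r)=\frac{z(1+z)+o(1)}{\xi}\,\sigma^{r-1},\qquad \xi(1-\sigma)\to\frac{1-z}2 .$$
*In particular $\sum_r\kappa(r)\to\mu(p)$.*

*Proof.* The map $y\mapsto\bar y$ preserves weights and complements types. Summing over the bits of $y$ in order gives
$$\kappa(r)=2\sigma^{r-1}\Bigl[(1-p)\sqrt{a(1-a)}+p\sqrt{b(1-b)}\Bigr]\Bigl[\sqrt{b(1-a)}+\sqrt{a(1-b)}\Bigr].$$
Expanding in $1/\xi$ gives the limits. ∎

## IV. Below threshold

**Theorem 2** (Decodability). *Fix $p$ and $\lambda$ with $(1+\sqrt\lambda)\mu(p)<1$. For all sufficiently large $\eta$, the failure probability of the matching decoder is exponentially small in $L$. If the decoder is told $t$, and minimises $\mathcal E$ among errors with that $t$, then $\mu(p)<1$ suffices.*

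A long polygon can return to the same line many times, so its segments are not independent. We therefore use Lemma 2 only on short parts of it.

Consider an open path of segments alternating in direction, in which segments on the same line are separated by at least one edge. Its cost is given by (3). Its *size* is its number of corners plus its length divided by $n$. Put $m=\log^2n$, and call the path a *piece* if its size lies in $[m,3m]$.

**Lemma 3** (Pieces are costly). *If $(1+\sqrt\lambda)\mu<1$, there is $\delta>0$ such that, for large $n$, a given site starts a piece with $\operatorname{cost}\le\delta\cdot\operatorname{size}$ with probability at most $Cne^{-\delta m/2}$.*

*Proof.* Fix a piece with $j$ segments, of lengths $r_i$ and patterns $y_i$. Its lines have $o(n)$ crossings. Equations (3) and (4), with Lemma 1(b), give
$$\mathbb E_\lambda e^{-\operatorname{cost}/2}\le2e^J\,\mathbb E_1\Bigl[\prod_ie^{-w(y_i)/2}\prod_{\text{corners}}\lambda^{|1-t|/2}\Bigr],$$
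with $0^0=1$. The factor $e^J$ accounts for the two free ends.

Under $P_1$, patterns on distinct lines are independent. Since $T^k(u,v)\le\pi(v)/p$ for all $k\ge0$, treating all the patterns as independent loses a factor of at most $1/p$ for each segment on a previously used line. Let $\nu$ count such segments. The matrix $\kappa_{\alpha\beta}(r)$ has row sums $\kappa(r)/2$, and the matrix of corner factors has row sums $1+\sqrt\lambda$. Hence
$$\mathbb E_\lambda e^{-\operatorname{cost}/2}\le Cn\,p^{-\nu}\prod_{i=1}^j(1+\sqrt\lambda)\frac{\kappa(r_i)}2 .$$

Multiply by $e^{\delta\cdot\operatorname{size}}$ and sum over the signed lengths of the segments. At each step at most $3m+1$ choices put the next segment on a used line, and for small $\delta$ each has weight at most $C/n$. Each step therefore contributes at most
$$(1+\sqrt\lambda)e^\delta\Bigl[\sum_r\kappa(r)e^{\delta r/n}+\frac{Cm}n\Bigr].$$
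By Lemma 2 this is at most $1-\delta$ for small $\delta$ and large $n$. So the sum over pieces of $\mathbb E_\lambda e^{-\operatorname{cost}/2+\delta\cdot\operatorname{size}}$ is at most $Cn$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Call a site *bad* if it starts a piece as in Lemma 3. Call it bad also if some line through the box of radius $4mn$ around it has no refresh in the $n^2/2$ sites preceding that box. Badness is determined by the refreshes within distance $R=n^2$. Its probability $q$ decays faster than any power of $n$.

Tile the torus by blocks with sides between $S=n^{10}$ and $2S$. There are at most $L^2C^k$ connected sets of $k$ blocks. The probability that one of them contains $k$ bad sites, pairwise more than $2R$ apart, is at most $L^2(CS^2q)^k$. For large $n$ we may exclude this for all $k\ge L/2S$, at a price exponentially small in $L$.

Take a noncontractible polygon, meeting $k$ blocks. Then $k\ge L/2S$, and its length is at least $cSk$. Cut it into pieces. The bad sites in these blocks are covered by $k$ boxes of radius $2R$, so the pieces starting at bad sites contain at most $CkR^2$ edges. Each edge or corner costs at least $-C\log n$.

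Every other piece, together with a possible corner at the following cut, costs at least $\delta\cdot\operatorname{size}-C\log n\ge\delta\cdot\operatorname{size}/2$. The polygon therefore costs at least
$$cSk/n-CkR^2\log n>0,$$
and the decoder succeeds.

If the decoder is told $t$, every corner of $x+\hat x$ has $t=1$. The same proof then applies with a corner matrix whose row sums are one. ∎

## V. Above threshold

**Theorem 3** (Loss of the logical information). *Fix $\lambda\in[0,1]$ and $p_*<p\le1/2$. For all sufficiently large $\eta$, the success probability of maximum likelihood decoding tends to $1/4$ as $L\to\infty$. This holds even if the decoder is told $t$.*

Exhibiting a more probable error in another class would not prove this, since the optimal decoder sums over each class. Instead we construct side information under which $x$ is uniform on a coset of the cycle space of a random graph. We then show that this graph winds around the torus.

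### A. Trails

Let $K,D$ be integers. Let $Q$ be a square of side $Kn$, and let its *window* $W$ be the concentric square of side $10^5Kn$. A row and a column are *linked* if $t=1$ at their crossing.

Consider a sequence of distinct lines, alternately rows and columns. Its corners are the crossings of consecutive lines, and they bound a segment on every line except the first and last. A jump of one of its lines is *stray* if it lies in $W$ and is not at a corner.

**Definition 3** (Trail). A *trail* of length $j\ge0$ is such a sequence $(l_0,\dots,l_{j+1})$ of lines through $Q$ in which

1. consecutive lines are linked;
2. each of $l_1,\dots,l_j$ has at most $D$ stray jumps;
3. every run of consecutive segments has $|\Delta|\le Kn$.

Write $nN_j$ for the expected number of trails of length $j$ under $P_1$.

Any two or more consecutive lines of a trail again form a trail. A line jumps at $k$ given sites with probability at most $\xi^{-k}$, and at one given site with probability $2p(1-p)/\xi$. So, given whether it jumps at one site, it jumps at another with probability at most $C/n$. A trail constrains each of its end lines at only one site. Hence
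$$N_0\le C,\qquad N_{j+1}\le CN_j .\tag{5}$$

**Lemma 4** (Growth of trails). *If $\mu(p)>1$, there are $K,D$ and $M>1$, depending only on $p$, such that $\sup_j\liminf_{\xi\to\infty}N_j/M^j=\infty$.*

*Proof.* By Lemma 2, choose an integer $K_0$ and $\mu_1>1$ with $\lim\sum_{r\le K_0n}\kappa(r)>\mu_1$. Choose an even $k$ with $\mu_1^k>16$, and put $K=10kK_0$.

Extend each pattern by $10^5Kn$ unflipped bits on both sides, which does not change the total weights. Under the normalised weight, the mean number of jumps is bounded uniformly in $n$. So for large $D$, the patterns with $r\le K_0n$ and at most $D$ jumps away from the two ends of the segment still have total weight above $\mu_1$. Summed over both directions, their weights by type form a matrix $\left(\begin{smallmatrix}u&v\\ v&u\end{smallmatrix}\right)$ with $u+v>\mu_1$.

A *step* consists of $k$ such segments, alternating in direction, with $\alpha_1=1$, $\alpha_{i+1}=1-\beta_i$ and $\beta_k=0$. The total weight of steps is
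$$\tfrac12\bigl[(u+v)^k+(u-v)^k\bigr]\ge\tfrac12\mu_1^k .$$
Reflections negate either component of the displacement of a step. Reversing its sequence of patterns and replacing each $y$ by $\bar y$ gives a step of opposite imbalance. These operations preserve weights, because the chain is reversible. So each of the eight choices of weak signs for the displacement and imbalance carries weight at least $\mu_1^k/16$.

Concatenate $i$ steps, always choosing signs opposite to the three running totals. The totals then stay within $2kK_0n$ of zero. Starting from any of $n^2$ sites near the centre of $Q$, the path stays in $Q$ and satisfies condition 3. A repeated line restricts some signed length to boundedly many values, so paths with a repeated line have weight $O(1/n)$.

For the other paths, the terms in $J$ cancel in $\sum w(y)$, and $|h\Delta|\le C$. By (4), the probability of the patterns is at least $c$ times their weight. Linking the two end lines requires one jump and one absence of a jump, which has probability at least $c/n$. Thus $\liminf N_{ik}\ge c(\mu_1^k/16)^i$. Any $M>1$ with $M^k<\mu_1^k/16$ works. ∎

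Fix these $K,D,M$. We will choose $\theta\le1$ small, then an integer $d$ large, then $B\ge1$ large, and finally $n$ large.

Let $\ell$ be the least odd integer with $N_\ell\ge BM^\ell$, and put $\varepsilon=\theta/N_\ell$. By Lemma 4 and (5), $\ell$ exists and stays bounded as $n\to\infty$, and $\varepsilon$ stays bounded away from zero. Set $N_j=1$ for $j<0$. The minimality of $\ell$ and (5) give
$$\varepsilon\le\frac{\theta M^{-\ell}}B,\qquad \varepsilon N_j\le C\theta M^{j-\ell}\quad(-3\le j\le\ell).\tag{6}$$

### B. Hubs and wires

Divide the torus into a grid of *cells* with sides between $10^4Kn$ and $2\cdot10^4Kn$. A *bond* is a pair of adjacent cells. In each cell we place three rectangles:

- a *station* of $n$ rows and $4n$ columns, split into four $n\times n$ quarters, one for each bond of the cell;
- a square $Q_f$ of side $Kn$ for the eastward bond $f$, and another for the northward bond.

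We arrange that two of these rectangles share a line only if their cells are more than 20 cells apart. To do so, colour the cells with $41^2$ colours so that cells within that distance differ. Give each colour three slots of side $Kn$ along the diagonal from the lower left corner of a cell. The window $W_f$ of $Q_f$ contains both cells of $f$.

A row of a station is *eligible* if two conditions hold within the station. First, it has exactly $d$ sites with $t=1$ in each quarter, and $t=0$ elsewhere. Second, the columns through these $4d$ sites have $t=0$ at all their other sites. Independently, declare each eligible row a *hub* with probability
$$\tau\exp\bigl(-h\cdot\#\{\text{zeros on its }4n-1\text{ edges inside the station}\}\bigr).\tag{7}$$
The $4d$ columns of a hub are its *ports*, and they cross it at their *base points*.

Under $P_1$ a row is eligible with probability bounded below in terms of $p$ and $d$. Indeed, it suffices that exactly $d$ columns in each quarter jump on it, and that the station has no other jump at a site of this row or these columns. So for large $B$ we can choose $\tau\le1$ to make the expected number of hubs in a station $\varepsilon n/d$.

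**Definition 4** (Wire). Let the bond $f$ join stations $u$ and $v$. The ports of $f$ are those in its two quarters. A *wire* of $f$ is a sequence $(l_{-1},l_0,\dots,l_{\ell+2})$ such that

1. $(l_0,\dots,l_{\ell+1})$ is a trail in $Q_f$ that starts and ends with a row;
2. $l_{-1}$ and $l_{\ell+2}$ are ports of $f$ at $u$ and $v$, linked to $l_0$ and $l_{\ell+1}$ respectively;
3. every line has at most $D$ stray jumps, where the base points count as corners;
4. the perpendicular lines through the stray jumps are distinct from each other, from the lines of the wire, and from the ports of $f$.

A wire has $\ell+4$ segments, running from one base point to the other inside the two cells. Their total imbalance satisfies $|h\Delta|\le C$. Given the ports, whether a sequence is a wire depends only on its own lines.

To *flip* a wire, flip its segments. Also flip the edges of each of its two hubs from the base point eastwards, up to and including the edge leaving the station. A flipped wire is still a wire, because its links and stray jumps are unchanged and its imbalances change sign. If an even number of flipped wires end on every hub, then the edges leaving the stations along hubs are unchanged, and $t$ is unchanged everywhere.

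Two wires of $f$ *meet* if they share a line. A wire is *isolated* if it meets no other. It is *safe* if it is isolated and remains so after any set of isolated wires of $f$ is flipped.

**Lemma 5** (Stability). *With the hubs held fixed, flipping safe wires does not change the set of safe wires.*

*Proof.* By the layout, flips in other bonds do not alter the ports of $f$ or the lines through $Q_f$ within $W_f$. Each existing wire of $f$ is either flipped or untouched, so it survives. A new wire would have to meet a flipped one, contradicting safety. The sets of wires and of isolated wires are therefore unchanged. So is the family of configurations of these lines reachable by flipping isolated wires, and hence so is the set of safe wires. ∎

Call a set of hubs *large* if it contains at least a third of the hubs of its station. The next lemma is proved in Appendix A.

**Lemma 6** (Many safe wires). *There is $c>0$ such that the following holds for $\theta,d,B$ chosen as above. With $P_1$-probability $1-O(1/n)$, each station of $f$ has between $\varepsilon n/2d$ and $2\varepsilon n/d$ hubs, and any two large sets, one in each station, are joined by at least $c\theta\varepsilon n$ safe wires.*

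### C. Reduction to erasure

Two further sets of independent coins, in the manner of Edwards and Sokal [14], make flips exactly neutral.

First, let $\psi_{\min}(t)$ be the least value of (2) for a given $t$. *Freeze* each site having $t\le1$ with probability $1-\psi_{\min}(t)/\psi$. A safe wire is *usable* if no frozen site lies on its lines within $W_f$, or on its hubs within their stations.

Second, *retain* each usable wire with probability $\min(1,e^{-h\Delta})\ge c$. Let $\Gamma$ be the multigraph whose vertices are the hubs and whose edges are the retained wires. Let $\omega$ record the hubs, the frozen sites and the retained wires.

**Lemma 7** (Exact symmetry). *Let $F$ be a subgraph of $\Gamma$ with all degrees even, and let $x^F$ result from flipping its wires. Then $(x,\omega)$ and $(x^F,\omega)$ are equally probable when $x$ is drawn from $P_\lambda$.*

*Proof.* The function $t$ is unchanged, and hence so are the eligible rows. By Lemma 5 the usable wires are unchanged. Write
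$$P_\lambda(x)\propto e^{-h|x|-J\sum t}\prod_s\psi_s .$$

At an unfrozen site, $\psi$ times the probability of its coin is $\psi_{\min}(t)$, which is unchanged. No edge at a frozen site is flipped.

On a hub, the factor $e^{-h\#\text{ones}}$ multiplies (7) to give a constant. On a flipped wire, the factor $e^{-h\#\text{ones}}$ times the retention probability is $\min(e^{-h\#\text{ones}},e^{-h\#\text{zeros}})$, which is invariant. No other factor changes. ∎

*Proof of Theorem 3.* Call a bond *good* if both its stations have hubs and any two large sets, one in each, are joined by a retained wire.

By Lemma 1(b) and the Cauchy–Schwarz inequality, the conclusion of Lemma 6 fails with $P_\lambda$-probability $O(n^{-1/2})$. By (2), the expected number of frozen sites in $W_f$ is $O(1)$. So with probability $1-O(n^{-1/2})$ there are at most $\sqrt n$ of them, and each disqualifies at most $d+2$ safe wires of $f$. On these events, some pair of large sets has no retained wire with probability at most $2^{4\varepsilon n/d}e^{-c\theta\varepsilon n}$. Taking $d\ge C/\theta$, a bond is good with probability $1-O(n^{-1/2})$.

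Require also that every line through $W_f$ is refreshed in the $n\log^2n$ sites preceding $W_f$. The probability bound persists, and the event now depends on independent variables within $O(\log^2n)$ cells. Group the cells into blocks of that side length. The blocks whose bonds are all good form a percolation process with a bounded range of dependence and density $1-o(1)$. For large fixed $n$, the Peierls argument gives cycles of good bonds that generate the homology of the torus, with probability tending to one as $L\to\infty$.

These cycles lift to $\Gamma$. Consider the graph formed by the retained wires of a good bond from $u$ to $v$. Suppose a union of its components held between $1/3$ and $2/3$ of the hubs of $u$. Applying goodness to this union and to its complement, it would hold both more than $2/3$ and less than $1/3$ of the hubs of $v$, which is impossible. So one component holds more than $2/3$ of the hubs of $u$, and hence also of $v$. For consecutive good bonds, these components share a hub.

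Now tell the decoder $\omega$ and the set $\{x^F\}$, which determines $t$. By Lemma 7, $x$ is conditionally uniform on this set. The class of $x+x^F$ is linear in $F$, and with probability tending to one it takes all four values. The class of $x$ is then conditionally uniform. ∎

## VI. Conclusions

Across-plaquette bunching does not drive the toric code threshold to zero. When runs cannot end together, the limiting threshold is the algebraic number $p_*$, and summing over degenerate errors does not improve it over matching. The same value holds for the original noise if the decoder is told where runs end together. Above $p_*$ the code fails for large $\eta$, although the entropy of the noise per qubit tends to zero.

For the original noise without side information, the value of the limit remains open. Double ends are invisible in the syndrome and number $O(1)$ in a $\xi\times\xi$ box. We expect them to leave a two-dimensional problem with no closed-form solution. Our proofs also give no useful rate of convergence in $\eta$. It would be interesting to estimate that rate numerically, and to treat measurement errors that are bunched in time.

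## Appendix A: Counting wires

We work under $P_1$ on one bond, with square $Q$ and window $W$. The constants $c,C$ do not depend on $\theta$, $d$ or $B$.

### 1. Expected counts

Condition on the hubs and on all edges incident to sites of the two stations. Suppose that each station has at most $2\varepsilon n/d$ hubs. The ports and the lines through $Q$ are then independent. Each jumps at $k$ given sites outside the stations with probability at most $\xi^{-k}$. A *candidate* is a sequence of lines with the geometry of a wire.

**Lemma 8** (Wire counts). *Under this conditioning, the following hold for large $B$ and $n$.*

*(a) The expected number of wires joining two given ports, one at each station, is between $c\theta/\varepsilon n$ and $C\theta/\varepsilon n$.*

*(b) Given any configuration of the lines of a candidate $\gamma$ that makes it a wire, the expected number of other wires meeting $\gamma$ is at most $C\theta$.*

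*(c) The same bound holds without conditioning on the lines of $\gamma$.*

*Proof.* (a) The expected number of trails of length $\ell$ starting with a row is $nN_\ell/2=n\theta/2\varepsilon$. Linking both ends to the given ports has conditional probability at most $C/n^2$. This is the upper bound.

For the lower bound, discard the trails in which an inner line has a stray jump on a line of the trail, or two inner lines have stray jumps on a common line. Either event costs an extra factor $O(1/n)$, so $O(1)$ trails are lost in expectation.

Also discard the trails in which an inner row jumps at a port. Given the trail event and the edges incident to $Q$, such a row is constrained elsewhere only by the bound on stray jumps. That constraint has probability at least $c$, since it holds if the row has no further jump in $W$. There are at most $4\varepsilon n$ ports, so we lose a fraction at most $C\varepsilon\ell$. By (6), this is below $1/2$ for large $B$.

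A remaining trail extends to a wire if its end rows jump at the two ports, the ports do not jump there, and none of these four lines has a stray jump. This has conditional probability at least $c/n^2$.

(b) Split another wire $\gamma'$ into the lines it shares with $\gamma$ and maximal *stretches* of other lines. A stretch is *terminal* if it contains a port, and *internal* otherwise. Disjoint stretches are conditionally independent. Each line of $\gamma$ has at most $D+2$ jumps in $W$, so the expected number of other lines linked to it is at most $C$.

Consider a terminal stretch attached to a given line of $\gamma$. It consists of $i$ lines $m_1,\dots,m_i$ through $Q$, followed by a port. For $i\ge3$, the lines $m_2,\dots,m_i$ form a trail. We choose $m_1$, the trail and the port, and pay $C/n$ for each of the two remaining links. By (6), the expected number of such stretches is at most
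$$C\cdot nN_{i-3}\cdot2\varepsilon n\cdot(C/n)^2\le C\theta M^{i-\ell}.\tag{8}$$
For $i\le2$ direct counting gives $C\varepsilon$, which obeys the same bound. The case $i=0$ uses condition 4 of Definition 4: no line of $\gamma$ has a stray jump at a port.

The expected number of internal stretches between two given lines of $\gamma$ is $O(1/n)$. For a stretch of at least two lines, the first and last have $O(1)$ choices in expectation. There is then one more link to pay for than there are further lines to choose. For a stretch of one line, condition 4 ensures that the two given lines do not both jump on it, and the bound follows again. Wires $\gamma'$ with an internal stretch thus contribute $O(1/n)$ in total.

Condition 4 also ensures that nonconsecutive lines of $\gamma$ are not linked. So in all remaining cases the shared lines form a single interval of $s\ge1$ lines of $\gamma$.

- If the interval contains a port, it is determined by that port and by $s$. There is one terminal stretch, with $i=\ell+3-s$. Summing (8) over $s$ gives $C\theta$.
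- Otherwise there are two terminal stretches, with $i+i'\le\ell+1$. There are at most $C\ell^3$ ways to choose and place the interval, so the contribution is at most $C\ell^3\theta^2M^{-\ell}\le C\theta^2$.

(c) Fix a line and condition on it. It belongs to no wire unless it has at most $D+2$ jumps in $W$. In that case (8) applies to stretches attached to it with $i\ge1$. For $i=0$, it applies after averaging over the line. Hence a given port lies in at most $C\theta$ wires in expectation, and a given line through $Q$ in at most $C\ell\theta^2M^{-\ell}$. Now sum over the lines of $\gamma$. ∎

### 2. Proof of Lemma 6

*Concentration.* Let $Y$ be either the number of hubs in a station or the number of unsafe wires. Without any conditioning, $\operatorname{Var}Y=O(n)$.

To see this, note that $Y$ is a function of $O(n)$ independent lines, each with its hub coin. Join a row and a column through $W$ if either jumps at their crossing. This graph is dominated by a random bipartite graph with edge probability $2/\xi$, so the sizes of its balls of fixed radius have bounded moments. Resampling a line affects only hubs and wires within distance $O(\ell)$ of it in the old or the new graph. The resulting change in $Y$ has bounded second moment, and the Efron–Stein inequality gives the variance bound.

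By Chebyshev's inequality, the event $\mathcal H$ that both hub counts lie in the stated range has probability $1-O(1/n)$.

*Many wires.* We use Janson's version of Suen's inequality [15, Theorem 10]. Let $Z$ be a sum of indicators $I_\alpha$, indexed by the vertices of a graph in which any two disjoint sets with no edge between them index independent families. Put
$$\Delta_*=\sum_{\text{edges }\alpha\beta}\mathbb E\,I_\alpha I_\beta,\qquad \delta_*=\max_\alpha\sum_{\beta\sim\alpha}\mathbb E\,I_\beta .$$
Then
$$\Pr\Bigl(Z\le\tfrac12\mathbb EZ\Bigr)\le\exp\Bigl(-\min\Bigl\{\frac{(\mathbb EZ)^2}{32\Delta_*+8\mathbb EZ},\frac{\mathbb EZ}{12\delta_*}\Bigr\}\Bigr).$$

Condition on stations satisfying $\mathcal H$, and let $Z$ count the wires between two given large sets. Join two candidates if they share a line. Each large set has at least $\varepsilon n/6$ ports of the bond, so Lemma 8 gives
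$$\mathbb EZ\ge c_1\theta\varepsilon n,\qquad \Delta_*\le C\theta\,\mathbb EZ,\qquad \delta_*\le C\theta,$$
where $c_1>0$ depends only on $p$. There are at most $2^{4\varepsilon n/d}$ pairs of large sets. For $d\ge C/\theta$, every pair is therefore joined by at least $c_1\theta\varepsilon n/2$ wires, except with probability exponentially small in $n$.

*Few unsafe wires.* Suppose $\gamma$ is unsafe. Then there are a set $\mathcal S$ of pairwise disjoint wires containing $\gamma$, a subset $\mathcal S'\subseteq\mathcal S$, and a further candidate $\gamma''$, such that $\gamma''$ meets every member of $\mathcal S$ and is a wire after $\mathcal S'$ is flipped. Indeed, if $\gamma$ is not isolated we take $\mathcal S=\{\gamma\}$ and $\mathcal S'=\varnothing$. Otherwise we take the flips that create a wire $\gamma''$ meeting $\gamma$, and omit those that do not meet $\gamma''$.

These events depend only on the hub labels, on the lines through $Q$ and the station columns within $W$, and on the station rows within their stations, including the boundary edges. Flipping one wire is an involution on these data. It preserves the hubs and the total number of jumps, and changes the number of ones by at most $Cn$. It also changes the last bit of two hub rows and two of the factors (7). So it changes the probability of the data by a factor of at most $C$.

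After $\mathcal S'$ is flipped, $\gamma''$ and all members of $\mathcal S$ are wires. On $\mathcal H$, Lemma 8(a) bounds the expected number of choices of $\gamma''$ by $C\theta\varepsilon n$. Given the lines of $\gamma''$, disjoint wires are independent. By Lemma 8(b), the expected number of choices of $\mathcal S$ with $k$ members is then at most $(C\theta)^k/k!$. Allowing for the choices of $\gamma$ and $\mathcal S'$, the number $Y$ of unsafe wires satisfies
$$\mathbb E[Y\mathbf 1_{\mathcal H}]\le C\theta\varepsilon n\sum_{k\ge1}k\,(2C)^k\frac{(C\theta)^k}{k!}\le C\theta^2\varepsilon n .$$

Since $\mathbb EY^2=O(n^2)$, the complement of $\mathcal H$ adds only $O(\sqrt n)$ to $\mathbb EY$. For small $\theta$, Chebyshev's inequality gives $Y\le c_1\theta\varepsilon n/4$ with probability $1-O(1/n)$. Every pair of large sets then keeps at least $c_1\theta\varepsilon n/4$ safe wires. ∎
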